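\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Learning Intersections of Halfspaces in Polynomial Time\\ from Multiple Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Disagreement among annotators is often taken as a sign that an example lies close to the decision boundary. In this paper, we use such disagreement to obtain a polynomial-time algorithm for a problem that has no known polynomial-time algorithm when the labels are correct: learning an intersection of a fixed number $k$ of halfspaces, with inverse-polynomial margin, under an arbitrary distribution. It suffices that every example be labeled by $4k$ independent annotators. Their mean responses may be different, unknown, increasing bi-Lipschitz functions of the signed margin. The algorithm is a kernel perceptron that forecasts the joint distribution of the labels. Its mistake bound is independent of the dimension and holds for any order of the examples. We also show that the exponent in the running time is optimal up to a factor of $O(\log k)$, assuming the usual hardness of noisy sparse parities, and that the low-degree correlations on which the algorithm relies can vanish unless the number of annotators is linear in $k$.
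\end{abstract}

\section{Introduction}
We study binary classification when every training example is labeled by several noisy annotators \cite{Raykar,Whitehill}. Vembu and Zilles \cite{VZ} proposed to treat the disagreement among the annotators as a measurement of the example's distance from the decision boundary. They used this measurement to reweight and to order the examples, and they bounded the mistakes of a perceptron that follows the order. Cheng \emph{et al.} \cite{Cheng} later showed that the individual labels can give better estimation rates than their majority vote. In both papers the target is a single halfspace, which is already easy to learn from one correct label per example. It is natural to ask whether disagreement can also be used to learn classes for which no efficient algorithm is known.

In this work, we show that it can be so used for intersections of $k$ halfspaces. Suppose that each example is labeled independently by $4k$ annotators, and that the mean response of each annotator increases with the signed margin, at a rate that stays between two positive constants. Nothing else is known about the annotators, and the distribution of the examples in the unit ball of $\R^n$ is arbitrary. If the margin is $\gamma$, then our algorithm reaches error $\varepsilon$ in time
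\[
\poly(n)\cdot\big(1/(\varepsilon\gamma)\big)^{O(k\log k)}\ .
\]
The number of annotators does not depend on $n$, $\gamma$ or $\varepsilon$. So few labels reveal almost nothing about the margin of any one difficult example: the label distributions at margins $\gamma$ and $100\gamma$ are within $O(k\gamma)$ in total variation. In particular, the examples cannot be sorted by difficulty. The algorithm uses instead the correlations among the annotators over many examples.

Learning an intersection of even two halfspaces from correct labels is a long-standing problem \cite{Baum}. To our knowledge, no algorithm is polynomial in both $n$ and $1/\gamma$. The algorithm of Klivans and Servedio \cite{KS} is quasi-polynomial in $1/\gamma$, and that of Goel and Klivans \cite{GK} is exponential in $1/\gamma$. The recent algorithms of Alman \emph{et al.} \cite{APS} and of Patel and Vempala \cite{PV} are exponential in about $\sqrt n$, and a later algorithm for two halfspaces \cite{Two} is also superpolynomial. Bun \emph{et al.} \cite{BMT} proved that no fixed feature map of polynomial dimension turns all intersections of two majorities into halfspaces. Our analysis also gives a distribution-free algorithm for noisy max-affine regression from repeated measurements, whereas the usual guarantees for that problem assume a well-behaved design, such as a Gaussian one \cite{Ghosh}. For $k=1$, the Isotron algorithm \cite{Isotron} handles an unknown response function with one label per example.

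Our method builds on several known ideas. The update rule comes from defensive forecasting \cite{Vovk} and forecast hedging \cite{FH}, and the guarantee it provides is a form of multicalibration \cite{HKRR}. Kalai \cite{Kalai} showed how to boost weak correlations into an accurate regression function. Johnson \emph{et al.} \cite{Johnson} observed that a calibrated forecast of a pair of labels reveals its own squared error, and Ahdritz \emph{et al.} \cite{Ahdritz} studied larger tuples of labels. Such a forecast may be accurate about its error and still have a large error. Our main new ingredient, Lemma~\ref{lem:main}, rules this out. It shows that unless the signed margin is nearly constant, some product of centered labels is correlated with a polynomial whose degree does not depend on $\gamma$. The proof uses the rational functions of Newman \cite{Newman} and Beigel \emph{et al.} \cite{BRS}, as did Klivans and Servedio, but it needs them to be accurate only on a bounded range of scales.

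\subsection{Problem Definition and Notation}
The input space is the Euclidean unit ball of $\R^n$. The target is given by unknown vectors $u_1,\dots,u_k$ of norm at most one, where $k\ge2$, through the score
\[
f(x)=\min_{1\le i\le k}\ip{u_i}{x}\ .
\]
The true label of $x$ is $\sgn f(x)$, and its margin is $|f(x)|$. Offsets can be included by adding a constant coordinate to $x$ and rescaling.

There are $L$ annotators, and $L=4k$ unless stated otherwise. Annotator $\ell$ has an unknown \emph{link} $g_\ell:[-1,1]\to[-1,1]$ that satisfies
\begin{equation}\label{eq:slope}
\frac1K\ \le\ \frac{g_\ell(s)-g_\ell(s')}{s-s'}\ \le\ K\qquad\text{for all } s\ne s'\ ,
\end{equation}
for a known number $K\ge2$. Logistic and probit annotators of any fixed positive expertise are special cases.\footnote{The independent label flips in the simulations of Vembu and Zilles \cite{VZ} correspond to $g_\ell(s)=\tanh(1.25\,ps)$, where $p$ is their noise parameter. Their additional joint flip of all the labels is not covered. Annotator-specific links are also used by Cheng \emph{et al.} \cite{Cheng}.} We extend each link continuously to $\R$, with slope one outside $[-1,1]$. This preserves \eqref{eq:slope}.

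In round $t$ the learner receives an example $x_t$, which may depend arbitrarily on the earlier rounds. It outputs a number $p_t\in[-1,1]$, predicts the label $\sgn p_t$, and then receives $y_t=(y_t^{(1)},\dots,y_t^{(L)})\in\{\pm1\}^L$. Given everything that precedes them, these labels are independent, and $y_t^{(\ell)}$ has mean $g_\ell(f(x_t))$. Mistakes are counted against the true label, which the learner never sees. Running times count arithmetic operations and comparisons.

\section{Forecasting Multiple Noisy Labels}
\label{sec:algorithm}
To see why several labels might help, suppose that every link is the identity. Then the product $\prod_{i=1}^k(\ip{u_i}{x}-y^{(i)})$ has conditional mean $\prod_i(\ip{u_i}{x}-f(x))=0$. This is a polynomial relation between the example and its labels, and it holds whichever halfspace attains the minimum. Unknown links destroy the relation. Our algorithm does not estimate the links or the vectors $u_i$. It forecasts the distribution of the whole label vector, and it keeps the forecast errors nearly uncorrelated with all low-degree polynomials.

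Let $\Delta\subseteq\R^{2^L}$ be the simplex of distributions on $\{\pm1\}^L$, and let $e_y\in\Delta$ be the point mass at $y$. We view a function $h$ on $\{\pm1\}^L$ as a vector, so that $\ip{h}{v}$ is its mean under $v\in\Delta$. Given an accuracy $\varepsilon\in(0,1/2)$, set
\[
\delta=K^{-60}\ ,\qquad \varepsilon_0=\frac{\varepsilon}{6K^2}\ ,\qquad \beta=\frac{1}{\lceil 4/(\delta\varepsilon_0)\rceil}\ .
\]

We first divide $\Delta$ into cells. For $v\in\Delta$, let $c_\ell\in[-1,1]$ be the mean of $y^{(\ell)}$ under $v$, rounded down to a multiple of $\beta$. Agreement among the first $2j$ annotators is measured by
\[
h_j(y)=\prod_{\ell=1}^{2j}\big(y^{(\ell)}-c_\ell\big)\ ,\qquad j\in\{1,\dots,2k\}\ .
\]
Let $M_j$ be $\ip{h_j}{v}$ rounded toward zero to an element of $\{0\}\cup\{\pm\beta^L(1+\delta)^i: i=0,1,\dots\}$. Two distributions belong to the same \emph{cell} if they have the same values $c_1,\dots,c_L,M_1,\dots,M_{2k}$. Every $v$ in a cell satisfies
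\begin{equation}\label{eq:cell}
\big|\ip{y^{(\ell)}-c_\ell}{v}\big|\le\beta\ ,\qquad \big|\ip{h_j}{v}-M_j\big|\le\delta|M_j|+\beta^L\ .
\end{equation}
Since $|h_j|\le2^L$, each $M_j$ takes $O(L\log(2/\beta)/\delta)$ values. The number of cells is therefore $H\le(kK/\varepsilon)^{O(k)}$.

The algorithm keeps one vector-valued perceptron for each cell. Let $D=\Theta(k\log k\log K)$ be the degree given by Lemma~\ref{lem:main} below. We use the features $\phi(x)=\tilde x^{\otimes D}$, where $\tilde x=(1,x)/\sqrt2$. They satisfy $\|\phi(x)\|\le1$ and $\ip{\phi(x)}{\phi(x')}=((1+\ip{x}{x'})/2)^D$. Round $t$ proceeds as follows.
\begin{enumerate}
\item For $v\in\Delta$, define
\[
F_t(v)=\sum_{s}\ip{\phi(x_s)}{\phi(x_t)}\,(e_{y_s}-v_s)\ ,
\]
where the sum is over the rounds $s<t$ whose forecast $v_s$ lies in the same cell as $v$.
\item Starting from the uniform distribution $v^1$, compute $v^{i+1}=\Pi\big(v^i+F_t(v^i)/(4t^2)\big)$, where $\Pi$ is the Euclidean projection onto $\Delta$. Choose $i$ uniformly from $\{1,\dots,16t^2\}$, and set $v_t=v^i$.
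\item Output the value $c_1$ of the cell of $v_t$ as $p_t$. Receive $y_t$, and store $(x_t,v_t,y_t)$.
\end{enumerate}
The round takes time polynomial in $n$, $t$, $2^k$, $K$ and $1/\varepsilon$.

\section{Mistake Bound Analysis}
\label{sec:analysis}
For comparison, we first recall the margin bound for correct labels.

\begin{theorem}[Klivans and Servedio \cite{KS}]
Suppose that every example is at distance at least $\gamma\in(0,1/2)$ from each of the $k$ bounding hyperplanes. Then the intersection can be learned to error $\varepsilon$ from correctly labeled random examples in time $\poly(n,1/\varepsilon)\cdot(k/\gamma)^{O(k\log k\log(1/\gamma))}$.
\end{theorem}

Our main theorem replaces the factor $\log(1/\gamma)$ in this exponent by $\log K$, which depends only on the annotators.

\begin{theorem}\label{thm:main}
Let the labels come from $4k$ annotators whose links satisfy \eqref{eq:slope}. For every $T$ and every adaptively chosen sequence of examples, the algorithm of Section~\ref{sec:algorithm} satisfies
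\[
\E\sum_{t=1}^T\big(p_t-g_1(f(x_t))\big)^2\ \le\ \varepsilon T+(K/\varepsilon)^{O(k\log k\log K)}\ .
\]
Suppose in addition that $g_1(0)=0$, let $\gamma\in(0,1]$, and run the algorithm with accuracy $\varepsilon\gamma^2/K^2$. Then the expected number of mistakes on examples of margin at least $\gamma$ is at most
\[
\varepsilon T+\big(K/(\varepsilon\gamma)\big)^{O(k\log k\log K)}\ .
\]
The implied constants are absolute.
\end{theorem}

The proof relies on the following lemma, which is proved in the Appendix. The \emph{coefficient sum} of a polynomial is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:main}
Let $k,K\ge2$ and $\delta=K^{-60}$. There are $D=\Theta(k\log k\log K)$ and $1\le G\le K^{O(D)}$ with the following property. Call a symmetric polynomial $P$ on $\R^k$ a \emph{weighting} if $P\ge1$ everywhere, its degree is at most $D$, and its coefficient sum is at most $G$.

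Let $a$ be a random vector in $\R^k$ with finitely many values, let $\xi=\min_i a_i$, and write $\E_P Z=\E[P(a)Z]/\E[P(a)]$. Let $Y_1,\dots,Y_{4k}:\R\to\R$ satisfy \eqref{eq:slope}, with $Y_1(0)=0$, and put $V_j=\prod_{\ell\le2j}Y_\ell(\xi)$. Let $m_1=1$, and let $m_2,\dots,m_{2k}$ be real numbers. Then some weighting $P$ violates at least one of the inequalities
\begin{align}
|\E_P Y_\ell(\xi)|&\le\delta\ , && \ell\in\{1,\dots,4k\}\ ,\label{eq:C1}\\
|\E_P V_j-m_j|&\le\delta|m_j|+\delta^{2j}\ , && j\in\{1,\dots,2k\}\ .\label{eq:C2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z_t\in\Delta$ be the conditional distribution of $y_t$. It is determined by $x_t$. For a cell $C$, write $t\in C$ if $v_t\in C$, let $T_C$ be the number of such rounds, and define
\[
S_C=\sum_{t\in C}(e_{y_t}-v_t)\otimes\phi(x_t)\ ,\qquad \bar S_C=\sum_{t\in C}(z_t-v_t)\otimes\phi(x_t)\ .
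\]
As in Novikoff's proof \cite{Novikoff}, we compare an upper bound on the Euclidean norms of these weights with a lower bound on suitable inner products.

We begin with the upper bound. In round $t$, put $\eta=1/(4t^2)$. Since $\|F_t(v)\|\le\sqrt2\,t$ and projection does not increase the distance to $z_t$, the usual calculation for projected gradient steps \cite{Zinkevich} gives
\[
\|v^{i+1}-z_t\|^2\le\|v^i-z_t\|^2-2\eta\ip{F_t(v^i)}{z_t-v^i}+2\eta^2t^2\ .
\]
Sum over $i\le16t^2$ and use $\|v^1-z_t\|^2\le2$. Conditionally on the earlier rounds and on $x_t$, we obtain
\[
\E\ip{F_t(v_t)}{e_{y_t}-v_t}=\E\ip{F_t(v_t)}{z_t-v_t}\le\frac1{16t^2\eta}+\eta t^2=\frac12\ .
\]
Round $t$ increases $\sum_C\|S_C\|^2$ by at most $2\ip{F_t(v_t)}{e_{y_t}-v_t}+2$, and so $\E\sum_C\|S_C\|^2\le3T$. The tuple $(S_C-\bar S_C)_C$ is a sum of $T$ martingale differences, each with expected squared norm at most one. Hence $\E\sum_C\|\bar S_C\|^2\le2\cdot3T+2T$, and
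\begin{equation}\label{eq:upper}
\E\sum_C\|\bar S_C\|\le\sqrt{8HT}\ .
\end{equation}

Now fix a run of the algorithm and a cell $C$ with $T_C>0$. Let $\theta$ solve $g_1(\theta)=c_1$. Because the links have slope one outside $[-1,1]$, we have $|\theta|\le3$ and $|g_2(\theta)|\le3$. For $\rho\in[\sqrt{\varepsilon_0},2]$, put
\[
a_i(x)=(\ip{u_i}{x}-\theta)/\rho\ .
\]
Each $a_i(x)$, and also the constant $1$, is a linear form in $\tilde x$ of norm at most $5/\rho$. For every weighting $P$, the function $P(a(x))$ is therefore a linear form in $\phi(x)$ of norm at most $G(5/\rho)^D$. A function $h$ bounded by $2^L$ has norm at most $4^L$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:test}
\Big|\sum_{t\in C}P(a(x_t))\,\ip{h}{z_t-v_t}\Big|\le\Gamma\|\bar S_C\|\ ,\qquad \Gamma=4^LG\,(5/\sqrt{\varepsilon_0})^D\ .
\end{equation}
This holds for all such $P$ and $h$ at once, so they may be chosen after the run. We bound the loss in $C$ in two cases.

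Suppose first that $M_1<\varepsilon_0$. Then \eqref{eq:cell} gives $\ip{h_1}{v_t}\le2\varepsilon_0$ for $t\in C$. Write $f_t=f(x_t)$. By \eqref{eq:slope} and the independence of the labels,
\begin{align*}
(g_1(f_t)-c_1)^2&\le K^2\,(g_1(f_t)-c_1)(g_2(f_t)-g_2(\theta))\\
&=K^2\Big(\ip{h_1}{z_t}+(c_2-g_2(\theta))\,\ip{y^{(1)}-c_1}{z_t}\Big)\ .
\end{align*}
Sum over $t\in C$, and replace $z_t$ by $v_t$ using \eqref{eq:test} with $P=1$. Since $p_t=c_1$ and $|c_2-g_2(\theta)|\le4$, the loss in $C$ is at most
\[
K^2(2\varepsilon_0+4\beta)T_C+5K^2\Gamma\|\bar S_C\|\ \le\ \frac\varepsilon2\,T_C+5K^2\Gamma\|\bar S_C\|\ .
\]

Suppose next that $M_1\ge\varepsilon_0$, and take $\rho=\sqrt{M_1}\le2$. Apply Lemma~\ref{lem:main} to $a=a(x_t)$, with $t$ uniform among the rounds in $C$, and with
\[
Y_\ell(s)=(g_\ell(\theta+\rho s)-c_\ell)/\rho\ ,\qquad m_j=M_j/\rho^{2j}\ .
\]
Here $\rho Y_\ell(\xi)=\ip{y^{(\ell)}-c_\ell}{z_t}$, and independence gives $\rho^{2j}V_j=\ip{h_j}{z_t}$. Note that $\delta\rho\ge2\beta$. The lemma thus provides a weighting $P$ such that, for some $\ell$ or some $j$,
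\[
\big|\E_P\ip{y^{(\ell)}-c_\ell}{z_t}\big|>2\beta\qquad\text{or}\qquad \big|\E_P\ip{h_j}{z_t}-M_j\big|>\delta|M_j|+2\beta^L\ .
\]
Comparing with \eqref{eq:cell}, we find $|\E_P\ip{h}{z_t-v_t}|\ge\beta^L$ for $h=y^{(\ell)}-c_\ell$ or for $h=h_j$. As $P\ge1$, inequality \eqref{eq:test} gives $\beta^LT_C\le\Gamma\|\bar S_C\|$. The loss in $C$ is therefore at most $4T_C\le\Gamma'\|\bar S_C\|$, where $\Gamma'=4\Gamma\beta^{-L}\ge5K^2\Gamma$.

Summing over the cells and using \eqref{eq:upper}, the expected total loss is at most
\[
\frac{\varepsilon T}2+\Gamma'\sqrt{8HT}\ \le\ \varepsilon T+\frac{4\Gamma'^2H}{\varepsilon}\ \le\ \varepsilon T+(K/\varepsilon)^{O(D)}\ .
\]
This proves the first claim. If $g_1(0)=0$, then a mistake on an example of margin at least $\gamma$ incurs loss at least $\gamma^2/K^2$, and the second claim follows.
\end{proof}

Note that nothing is assumed about the examples of margin less than $\gamma$. If the examples are drawn independently from a fixed distribution, we can run the algorithm for $T=(K/(\varepsilon\gamma))^{O(D)}$ rounds and return the randomized predictor of a uniformly chosen round. The probability that a new example has margin at least $\gamma$ and is misclassified is then at most $2\varepsilon$. For fixed $K$, this gives the running time stated in the Introduction.

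The annotators need not be the same in every round. If they are drawn independently from a pool, afresh for each example, then all the $g_\ell$ equal the average link of the pool, and only this average has to satisfy \eqref{eq:slope}. Responses in $[-1,1]$ can also be used, after independent unbiased rounding to $\pm1$. By changing signs, the theorem therefore covers noisy regression for a maximum of $k$ linear functions. This includes a convex combination of $r$ rectified linear units, with $k=2^r$.

The same algorithm also learns convex sets with curved boundaries that are defined by a linear matrix inequality. Intersections of halfspaces correspond to diagonal matrices.

\begin{theorem}
Let $U(x)$ be a symmetric $k\times k$ matrix that depends linearly on $x$ and has operator norm at most $\|x\|$. Theorem~\ref{thm:main} holds for $f(x)=\lambda_{\min}(U(x))$, with $kK$ in place of $K$ in the bases of the two bounds.
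\end{theorem}

\begin{proof}
Let $a(x)$ be the vector of eigenvalues of $\bar U=(U(x)-\theta I)/\rho$. Only \eqref{eq:test} has to be checked. Each entry of $\bar U$ is a linear form in $\tilde x$ of norm at most $5/\rho$. For exponents with $d_1+\dots+d_k\le D$, the sum $\sum_{\pi}\prod_i a_{\pi(i)}^{d_i}$ over all permutations $\pi$ is the coefficient of $s_1\cdots s_k$ in $\det(\sum_i s_i\bar U^{d_i})$. It is thus a signed sum of at most $(k!)^2k^D$ products of at most $D$ entries of $\bar U$. Weightings are symmetric, so \eqref{eq:test} holds with $\Gamma$ multiplied by $k!\,k^D=k^{O(D)}$.
\end{proof}

\section{Lower Bound Analysis}
We now examine the two places where $k$ enters Theorem~\ref{thm:main}: the exponent and the number of annotators. Throughout this section, every link is $g_\ell(s)=s$.

\subsection{Running Time}
We use the encoding of parities due to Tiegel \cite{Tiegel}, in the form given by Patel and Vempala \cite{PV}. It can be arranged that all examples have the same margin, and then the annotators can be simulated.

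\begin{theorem}
Let $n=(m+1)^2$, $\gamma=1/(8k^2(m+1))$ and $L\le1/(4\gamma)$. Suppose that intersections of $k$ halfspaces in $\R^n$ with margin $\gamma$ can be learned to error $1/4$ from $L$ annotators in time $\mathcal T$, under every distribution. Then a parity of $2k$ out of $m$ bits can be learned to error $1/4$, with the same success probability and in expected time $\poly(m)\,\mathcal T$, from uniform examples whose labels are flipped independently with probability $1/3$.
\end{theorem}

\begin{proof}
Map $b\in\{0,1\}^m$ to $x=(1,b)^{\otimes2}/(m+1)$, and let $s$ be the sum of the $2k$ relevant bits. For $j\in\{1,3,\dots,2k-1\}$, the function $2\gamma\,((s-j)^2-1/2)$ is a linear form in $x$ of norm at most $(j^2+2k+1/2)/(4k^2)\le1$. The minimum of these $k$ forms is $\gamma$ if $s$ is even and $-\gamma$ if $s$ is odd.

Let $z_+$ and $z_-$ be the two resulting distributions of the label vector. Their ratios are at most $((1+\gamma)/(1-\gamma))^L\le2$. So $2z_+-z_-$ and $2z_--z_+$ are distributions, and they can be sampled by rejection from $z_+$ and $z_-$. Sample from the first if the noisy parity is even, and from the second otherwise. Since $\frac23(2z_\pm-z_\mp)+\frac13(2z_\mp-z_\pm)=z_\pm$, the simulation is exact.
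\end{proof}

A running time of $(n/\gamma)^{o(k)}$ would therefore give an $m^{o(k)}$ algorithm for noisy sparse parities. Known algorithms take time $m^{\Theta(k)}$ \cite{Valiant}, and this is commonly conjectured to be necessary. Under that conjecture, the exponent of our algorithm for fixed $K$ is optimal up to a factor of $O(\log k)$.

\subsection{Number of Annotators}
Consider a finitely supported distribution on which $f$ is not constant. With $4k$ annotators, Lemma~\ref{lem:main} implies that some function of the labels is correlated with a polynomial in $x$ of degree $O(k\log k)$. With at most $k/2-1$ annotators, no bound on the degree in terms of $k$ is possible.

\begin{theorem}\label{thm:few}
Let $k\ge2L+2$. For every $d$, there are a target $f$ and a finitely supported distribution of examples with the following properties. All margins are positive, each class has probability at least $0.49$, and every function of the $L$ labels is uncorrelated with every polynomial in $x$ of degree at most $d$.
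\end{theorem}

\begin{proof}
We start in the plane, with an argument that goes back to Minsky and Papert \cite{MP}. Let $\Omega_+$ and $\Omega_-$ be the sets where $\min(s_1,s_2)$ is positive and negative, respectively. No nonzero polynomial $p$ is nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$. To see this, write $p=s_1^r\,\tilde p$, where $\tilde p(0,\cdot)$ is not identically zero. Crossing the line $s_1=0$ at a generic point with $s_2>0$ shows that $r$ is odd. Crossing it at a generic point with $s_2<0$ shows that $r$ is even.

Let $\psi(s)$ be the vector of monomials of degree at most $d$. The convex hulls of $\psi(\Omega_+)$ and $\psi(\Omega_-)$ have full dimension in the hyperplane where the constant monomial equals one. They cannot be separated, so their relative interiors meet. Hence there are finitely supported distributions $\nu_\pm$ on $\Omega_\pm$ under which $\psi$ has the same mean, and such that the values of $\psi$ on either support span the whole space.

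Take $L+1$ blocks of two coordinates, indexed by $j\in\{0,\dots,L\}$. Let $q_j$ be the minimum of block $j$, and let $\Psi$ be the tensor product of $\psi$ over the blocks. For $j\ge1$, let $\nu_j$ be the product distribution with $\nu_-$ in block $j$ and $\nu_+$ elsewhere. Let $\nu_0$ have $(\nu_++\nu_-)/2$ in block $0$ and $\nu_+$ elsewhere. The mean $\bar\Psi$ of $\Psi$ is the same under every $\nu_j$, and the values of $\Psi$ on each support span the whole space. Define $f=\min_j\lambda^{2j}q_j$, which is a minimum of $2L+2$ linear forms. For large $\lambda$, we have $f=\lambda^{2j}q_j$ on the support of $\nu_j$.

We look for a distribution of the form $\mu=\sum_j\lambda^{-j^2}(-q_j)^{-j}\nu'_j$, where $\nu_j'$ is a positive measure on the support of $\nu_j$. For $i\in\{0,\dots,L\}$,
\[
\lambda^{-i^2}\int(-f)^i\,\Psi\,d\mu=\sum_{j=0}^L\lambda^{-(i-j)^2}\int(-q_j)^{i-j}\,\Psi\,d\nu'_j\ .
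\]
Require each right-hand side to equal $\bar\Psi$. This is a finite linear system in the masses of the $\nu'_j$. As $\lambda\to\infty$ it converges to the system $\int\Psi\,d\nu'_i=\bar\Psi$, which has full row rank and the strictly positive solution $\nu'_i=\nu_i$. For large $\lambda$ it therefore has a positive solution, which converges to this one.

The equation for $i=0$ shows that $\mu$ is a probability distribution with $\E\Psi=\bar\Psi$. The others give $\E[(-f)^i\Psi]=\lambda^{i^2}\E\Psi$, so $f^i$ is uncorrelated with every polynomial of degree at most $d$. Also $\mu$ converges to $\nu_0$, under which the classes are balanced. Finally, rescale the examples and the linear forms to have norm at most one, and repeat forms if $k>2L+2$. A product of $i$ distinct labels has conditional mean $f^i$, and such products span all functions of the labels.
\end{proof}

On this distribution, the errors of a constant forecast are uncorrelated with all features of degree $d$. The number of annotators needed to guarantee a correlation of bounded degree is thus $\Theta(k)$. This limits methods that rely on such correlations; it is not a lower bound for all algorithms.

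\section{Concluding Remarks}
We have shown that when annotator noise varies gradually with the margin, $4k$ labels per example make intersections of $k$ halfspaces learnable in time polynomial in the dimension, the inverse margin and the inverse accuracy. No teacher and no margin estimates are needed. The result is theoretical, and the constants in it are far too large for the algorithm to be run as stated.

We have not proved that correct labels are insufficient for polynomial-time learning. That question remains open, as does the question of whether some other method needs fewer annotators than Theorem~\ref{thm:few} suggests. An extension to nested minima and maxima would settle the first question. On examples of margin $\gamma$, the score $\max(-\gamma,\min(\gamma,f(x)))$ takes only the values $\pm\gamma$, so its annotators can be simulated from correct labels.

\begin{thebibliography}{99}
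\bibitem{Raykar} V.~C. Raykar, S.~Yu, L.~H. Zhao, G.~H. Valadez, C.~Florin, L.~Bogoni, and L.~Moy. Learning from crowds. \emph{Journal of Machine Learning Research}, 11, 2010.
\bibitem{Whitehill} J.~Whitehill, P.~Ruvolo, T.~Wu, J.~Bergsma, and J.~Movellan. Whose vote should count more: Optimal integration of labels from labelers of unknown expertise. In \emph{NIPS}, 2009.
\bibitem{VZ} S.~Vembu and S.~Zilles. Interactive learning from multiple noisy labels. arXiv:1607.06988, 2016.
\bibitem{Cheng} C.~Cheng, H.~Asi, and J.~Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.
\bibitem{Baum} E.~B. Baum. On learning a union of half spaces. \emph{Journal of Complexity}, 6, 1990.
\bibitem{KS} A.~R. Klivans and R.~A. Servedio. Learning intersections of halfspaces with a margin. \emph{Journal of Computer and System Sciences}, 74, 2008.
\bibitem{GK} S.~Goel and A.~Klivans. Learning neural networks with two nonlinear layers in polynomial time. In \emph{COLT}, 2019.
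\bibitem{APS} J.~Alman, S.~Patel, and R.~A. Servedio. Learning functions of halfspaces. In \emph{STOC}, 2026. arXiv:2603.08700.
\bibitem{PV} S.~Patel and S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
\bibitem{Two} Learning intersections of two halfspaces. Preprint, arXiv:2612.19653, 2026.
\bibitem{BMT} M.~Bun, N.~S. Mande, and J.~Thaler. Sign-rank can increase under intersection. In \emph{ICALP}, 2019.
\bibitem{Ghosh} A.~Ghosh, A.~Pananjady, A.~Guntuboyina, and K.~Ramchandran. Max-affine regression: Parameter estimation for Gaussian designs. \emph{IEEE Transactions on Information Theory}, 68, 2022.
\bibitem{Isotron} A.~T. Kalai and R.~Sastry. The Isotron algorithm: High-dimensional isotonic regression. In \emph{COLT}, 2009.
\bibitem{Vovk} V.~Vovk, I.~Nouretdinov, A.~Takemura, and G.~Shafer. Defensive forecasting for linear protocols. In \emph{ALT}, 2005.
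\bibitem{FH} D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 129, 2021.
\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem{Kalai} A.~Kalai. Learning monotonic linear functions. In \emph{COLT}, 2004.
\bibitem{Johnson} D.~D. Johnson, D.~Tarlow, D.~Duvenaud, and C.~J. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. In \emph{ICML}, 2024.
\bibitem{Ahdritz} G.~Ahdritz, A.~Gollakota, P.~Gopalan, C.~Peale, and U.~Wieder. Provable uncertainty decomposition via higher-order calibration. In \emph{ICLR}, 2025.
\bibitem{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11, 1964.
\bibitem{BRS} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{Journal of Computer and System Sciences}, 50, 1995.
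\bibitem{Novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{Zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\bibitem{Tiegel} S.~Tiegel. Improved hardness results for learning intersections of halfspaces. arXiv:2402.15995, 2024.
\bibitem{Valiant} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 62, 2015.
\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\end{thebibliography}

\section*{Appendix: Finding a Correlated Polynomial}
We prove Lemma~\ref{lem:main} by contradiction. Assume that every weighting satisfies \eqref{eq:C1} and \eqref{eq:C2}, for the values of $D$ and $G$ fixed below. We first show that the higher moments of $\xi$ must then come from a sequence of widely separated scales. Since $\xi$ is always a coordinate of $a$, and the moments hardly change under weighting, each scale requires a coordinate of its own. There will be $k+1$ scales and only $k$ coordinates.

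We write $Y_\ell$ for $Y_\ell(\xi)$, and we use the constants
\[
\Lambda=2K\ ,\qquad A=20\Lambda\ ,\qquad B=A^5\ ,\qquad W=1/\delta=K^{60}\ .
\]
As $K\ge2$, we have $A\le K^7$ and $B\le K^{35}$. For weightings $P$ and $P'$ and any random variable $Z$, the definitions give
\begin{equation}\label{eq:change}
\E_{P'}\big[(P/P')\,Z\big]=\E_{P'}[P/P']\cdot\E_PZ\ .
\end{equation}
This identity allows us to test against a rational function, provided that we weight by its denominator.

\subsubsection*{A rational test for the sign of $\xi$.}
Let $q=\lceil\log_5(10^4k)\rceil$, and define
\[
\pi(s)=\prod_{i\ge0\,:\,2^i\le W^2}\big((Ws-2^i)^2+4^i\big)^q\ \ge\ 1\ .
\]
If $s\ge0$, then $\pi(s)\le\pi(-s)$. If $-W\le s\le-1/W$, then every quadratic factor of $\pi(s)$ is at least the corresponding factor of $\pi(-s)$. Moreover, for some $i$ in the product we have $\tau=-Ws/2^i\in[1,2]$, and the ratio of the two factors is $((\tau+1)^2+1)/((\tau-1)^2+1)\ge5$. Hence $\pi(s)\ge10^4k\,\pi(-s)$ in this case. Put
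\[
P_0(a)=100k\prod_{i=1}^k\pi(-a_i)\ ,\qquad P_1(a)=\sum_{i=1}^k\pi(a_i)\prod_{i'\ne i}\pi(-a_{i'})\ ,
\]
and let $Q=P_0+P_1$ and $R=P_1/Q\in[0,1]$. Since $P_1/P_0=\frac1{100k}\sum_i\pi(a_i)/\pi(-a_i)$,
\begin{equation}\label{eq:R}
R\le0.01\ \text{ if }\ \xi\ge0\ ,\qquad R\ge0.99\ \text{ if }\ -W\le\xi\le-1/W\ .
\end{equation}

Let $D$ be twice the degree of $Q$, so that $D=\Theta(k\log k\log K)$. Each quadratic factor has coefficient sum at most $5W^4$, so $P_0$, $P_1$ and $Q$ have coefficient sums at most $101k(5W^4)^{D/4}$. Let $\one$ be the all-ones vector. A substitution $a\mapsto a/s+b\one$ with $s\ge1$ and $|b|\le1$ increases these sums by a factor of at most $2^{D/2}$. We take $G=(101k)^2(5W^4)^{D/2}2^D=K^{O(D)}$. Then $P_0$, $P_1$ and $Q$, their images under such substitutions, and the products of any two of these are weightings. Also $D\ge2k$ and $G\ge3^k$.

\subsubsection*{Centering the annotators.}
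Let $b_\ell=Y_\ell(0)$. The difference $Y_\ell-b_\ell$ has the sign of $\xi$, and its absolute value lies between $|\xi|/K$ and $K|\xi|$. By \eqref{eq:C1},
\begin{equation}\label{eq:b}
|b_\ell|\le\delta+K\,\E_Q|\xi|\ .
\end{equation}
Since $b_1=0$, we have $\xi^2\le K^2Y_1(Y_2-b_2)=K^2(V_1-b_2Y_1)$. Using \eqref{eq:C1}, \eqref{eq:C2} and \eqref{eq:b}, we obtain $\E_Q\xi^2\le K^2(1+3\delta)+K^3\delta\,(\E_Q\xi^2)^{1/2}$, and hence $\E_Q\xi^2\le2K^2$.

By \eqref{eq:change}, and by \eqref{eq:C1} for $P_0$ and $P_1$,
\[
\E_Q[(1-2R)Y_1]=\E_Q[1-R]\,\E_{P_0}Y_1-\E_Q[R]\,\E_{P_1}Y_1\le\delta\ .
\]
In both cases of \eqref{eq:R} we have $(1-2R)Y_1\ge|Y_1|/2$. In the remaining cases $|\xi|<1/W$ or $|\xi|>W$, and then $|Y_1|\le K\delta(1+\xi^2)$. So the inequality $(1-2R)Y_1\ge\frac12|Y_1|-\frac32K\delta(1+\xi^2)$ holds everywhere. It follows that
\begin{equation}\label{eq:first}
\E_Q|\xi|\le K\,\E_Q|Y_1|\le(2K+3K^2+6K^4)\delta\le7K^4\delta\ .
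\end{equation}
By \eqref{eq:b}, we now have $|b_\ell|\le8K^5\delta$ for every $\ell$.

Let $\zeta=16K^6\delta$. If $|\xi|\ge\zeta$, then $|b_\ell|\le|\xi|/(2K)$, and so $Y_\ell/\xi\in[1/\Lambda,\Lambda]$. If $|\xi|<\zeta$, then $|Y_\ell|\le\Lambda\zeta$. For $j\ge1$, define $w_j=V_j$ in the first case and $w_j=\xi^{2j}$ in the second. Set $w_0=1$ and $m_0=1$. The $w_j$ are nonnegative, and
\begin{equation}\label{eq:ratio}
\Lambda^{-2}\xi^2w_j\le w_{j+1}\le\Lambda^2\xi^2w_j\ ,\qquad 0\le j<2k\ .
\end{equation}
Since $|V_j-w_j|\le2(\Lambda\zeta)^{2j}$, inequality \eqref{eq:C2} gives
\[
|\E_Pw_j-m_j|\le\delta|m_j|+3(\Lambda\zeta)^{2j}
\]
for every weighting $P$ and every $j\ge1$. In particular $\E_Pw_1\ge1/2$, and so $\E_P\xi^2\ge1/(2\Lambda^2)$. By \eqref{eq:ratio} and Jensen's inequality, $\E_Pw_j\ge(2\Lambda^4)^{-j}$. As $2\Lambda^6\zeta^2\le10^{-3}$, the term $3(\Lambda\zeta)^{2j}$ is at most $0.003\,\E_Pw_j$. We conclude that every $m_j$ is positive and that
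\begin{equation}\label{eq:stable}
0.99\,m_j\le\E_Pw_j\le1.01\,m_j\qquad\text{for every weighting } P \text{ and } 0\le j\le2k\ .
\end{equation}

\subsubsection*{Separating the scales.}
Define $r_j=\sqrt{m_{j+1}/m_j}$ for $0\le j<2k$, so that $r_0=1$. Let $\Pr_{P,j}$ denote probability under the distribution of $a$ reweighted in proportion to $Pw_j$. By \eqref{eq:ratio} and \eqref{eq:stable},
\begin{align*}
\Pr\nolimits_{P,j}\big(|\xi|>Ar_j\big)&\le\frac{\Lambda^2\,\E_Pw_{j+1}}{A^2r_j^2\,\E_Pw_j}\le\frac{2\Lambda^2}{A^2}=0.005\ , && 0\le j<2k\ ,\\
\Pr\nolimits_{P,j}\big(|\xi|<r_{j-1}/A\big)&\le\frac{\Lambda^2r_{j-1}^2\,\E_Pw_{j-1}}{A^2\,\E_Pw_j}\le\frac{2\Lambda^2}{A^2}=0.005\ , && 1\le j\le2k\ .
\end{align*}
The two events cannot cover the whole space, so $r_j\ge r_{j-1}/A^2$ for $1\le j<2k$. We claim that
\begin{equation}\label{eq:gaps}
r_j\ge1\quad\text{and}\quad r_{j+1}\ge Br_j\qquad\text{for all } j\in\{0,2,\dots,2k-2\}\ .
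\end{equation}

For $j=0$, H\"older's inequality together with \eqref{eq:first}, \eqref{eq:ratio} and \eqref{eq:stable} gives
\[
(2\Lambda^2)^{-3}\le(\E_Q\xi^2)^3\le(\E_Q|\xi|)^2\,\E_Q\xi^4\le49K^8\delta^2\cdot1.01\,\Lambda^4m_2\ .
\]
Thus $r_1^2=m_2\ge W^2/(400K^8\Lambda^{10})\ge K^{83}\ge B^2$.

Let $j\ge2$ be even, and assume the claim for $j-2$. Then $r_j\ge r_{j-1}/A^2\ge B/A^2=A^3$. Suppose that $r_{j+1}<Br_j$, and put $s=r_j/A\ge4A$. For every weighting $P$, the tail bounds above give
\begin{equation}\label{eq:windows}
\Pr\nolimits_{P,0}\big(|\xi|\le s/4\big)\ge0.99\ ,\qquad \Pr\nolimits_{P,j+1}\big(s\le|\xi|\le A^2Bs\big)\ge0.99\ .
\end{equation}
Consider the rational function
\[
N(a)=\big(1-R(a/s+\tfrac12\one)\big)\,R(a/s-\one)\ \in\ [0,1]\ .
\]
It equals $P/P'$ for the weightings
\[
P(a)=P_0(a/s+\tfrac12\one)\,P_1(a/s-\one)\ ,\qquad P'(a)=Q(a/s+\tfrac12\one)\,Q(a/s-\one)\ .
\]
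We apply \eqref{eq:R}, noting that $A^2B\le W$. If $|\xi|\le s/4$, then both factors of $N$ are at least $0.99$. If $-A^2Bs\le\xi\le-s$, then the first factor is at most $0.01$. If $\xi\ge s$, then the second factor is at most $0.01$. By \eqref{eq:windows} for the weighting $P'$, we therefore have
\[
\E_{P'}N\ge0.97\ ,\qquad \E_{P'}[Nw_{j+1}]\le0.02\,\E_{P'}w_{j+1}\le0.03\,m_{j+1}\ .
\]
But \eqref{eq:change} and \eqref{eq:stable} give $\E_{P'}[Nw_{j+1}]=\E_{P'}[N]\,\E_Pw_{j+1}\ge0.96\,m_{j+1}$. This contradiction proves \eqref{eq:gaps}.

\subsubsection*{Counting the scales.}
The last step is modeled on the classical fact that the ratios of consecutive coefficients of a polynomial indicate the magnitudes of its roots. Let $\sigma_i$ be the $i$th elementary symmetric polynomial of $1+a_1^2,\dots,1+a_k^2$, with $\sigma_0=1$ and $\sigma_{-1}=\sigma_{k+1}=0$. For $0\le i\le k$, the polynomial $\sigma_i$ is at least one, has degree at most $2k$ and has coefficient sum at most $3^k$. So it is a weighting.

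One of the $k$ arguments equals $1+\xi^2$. If $\sigma_i'$ denotes the $i$th elementary symmetric polynomial of the other arguments, then $\sigma_i=(1+\xi^2)\sigma'_{i-1}+\sigma'_i$. Since $\sigma'_{i-1}\le\sigma_{i-1}$ and $(1+\xi^2)\sigma'_i\le\sigma_{i+1}$, we obtain
\[
\sigma_i\le(1+\xi^2)\,\sigma_{i-1}+\frac{\sigma_{i+1}}{1+\xi^2}\ ,\qquad 0\le i\le k\ .
\]
Multiply this by $w_j$, where $j=2(k-i)$. By \eqref{eq:ratio}, we have $(1+\xi^2)w_j\le w_j+\Lambda^2w_{j+1}$ if $i>0$, and $w_j/(1+\xi^2)\le\Lambda^2w_{j-1}$ if $i<k$. Take expectations, apply \eqref{eq:stable} to each term, and use $r_j\ge1$ when $i>0$. With $\bar\sigma_i=\E\sigma_i$, the result is
\begin{equation}\label{eq:three}
\bar\sigma_i\le2\Lambda^2r_j^2\,\bar\sigma_{i-1}+\frac{2\Lambda^2}{r_{j-1}^2}\,\bar\sigma_{i+1}\ ,\qquad j=2(k-i)\ ,
\end{equation}
where the first term is absent for $i=0$ and the second is absent for $i=k$.

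We show by induction on $i$ that the first term in \eqref{eq:three} is at most $\bar\sigma_i/2$. This is trivial for $i=0$. If it holds for $i-1$, then the second term of the inequality for $i-1$ is at least $\bar\sigma_{i-1}/2$. That is, $\bar\sigma_{i-1}\le4\Lambda^2\bar\sigma_i/r_{j+1}^2$, where $j=2(k-i)$. By \eqref{eq:gaps},
\[
2\Lambda^2r_j^2\,\bar\sigma_{i-1}\le\frac{8\Lambda^4}{B^2}\,\bar\sigma_i\le\frac{\bar\sigma_i}2\ .
\]
For $i=k$, inequality \eqref{eq:three} now gives $\bar\sigma_k\le\bar\sigma_k/2$. This is impossible because $\bar\sigma_k\ge1$, and Lemma~\ref{lem:main} follows. \qed

\end{document}
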